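# Worst-case bounds on the quality of affinity propagation fixed points

Claude

*Autonomous unpublished manuscript*

## Abstract

Affinity propagation is max-product applied to exemplar-based clustering. We bound the quality of its output independently of the number of points, the initialization, the damping and the schedule. Suppose that all points have the same preference and that the messages converge without ties. Then the exemplars are within a factor 3 of optimal for metric dissimilarities, and within a factor 5 for squared Euclidean ones. Both factors are tight over fixed points. Under the same assumptions, the medoid step that ends the standard implementations yields a constant-factor approximation to the best clustering with exactly the same number of clusters. No such bound holds without that step. With it, the constant must exceed 1000 for squared distances, even on a line.

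## 1 Introduction

Affinity propagation (AP) [1] is among the most widely used instances of the max-product algorithm [2]. Given pairwise dissimilarities and a price for each cluster, it selects a subset of the data points, the *exemplars*, trying to minimize their total price plus the dissimilarity of each point to its nearest exemplar. This is a facility location problem, and it is NP-hard.

The case for AP has been empirical, and it has been disputed [3]. Weiss and Freeman [4] showed that tie-free max-product fixed points are optimal in a large neighbourhood. Vinyals et al. [5] turned this into worst-case ratios for pairwise models with non-negative log-potentials. Their ratios use only the graph and vanish as a complete graph grows, whereas AP couples all pairs of points. Other work studies the scaling behaviour of AP [6] and exact recovery by a linear relaxation of exemplar-based clustering [7]. The closest result is that of Lazic et al. [8], who obtain a factor 3 for metric facility location with a different message-passing algorithm, MPLP, followed by greedy decoding. Purpose-built algorithms do better still [9]. To our knowledge, no approximation ratio was known for AP itself.

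In this paper we show that the geometry of the data provides the guarantee that the graph cannot. We determine the exact worst-case ratio between the cost of a tie-free fixed point and the optimum:

| Dissimilarity | Prices | Exact worst-case ratio |
|---|---|---|
| metric | equal | $3$ |
| squared Euclidean | equal | $5$ |
| $p$-th power of a metric, $p\ge1$ | equal | $3^p$ |
| metric | within a factor $\rho$ | $\max\{3,1+\rho\}$ |
| arbitrary | equal | unbounded |

In experiments, however, AP is judged by another measure: if it returns $k$ clusters, its error is compared with that of other clusterings into $k$ clusters [1, 3]. The ratios above say nothing about this, because the price term can hide an arbitrarily large relative error. Our second main result is that, for equal prices and any fixed power of a metric, the medoid step that ends the standard implementations [1, 10] makes a tie-free fixed point a constant-factor approximation in this sense too.

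Following the plan of [5], we first identify a neighbourhood in which the output is optimal and then bound the quality of such local optima. Here the neighbourhood consists of adding or dropping one exemplar. For the second part we borrow from the analysis of local search for facility location [11, 12, 13], in particular the nearest-centre map and the norm inequalities of [14, 15]. The bounds for $k$ clusters in [13, 14, 15] rely on *swapping* exemplars, and AP fixed points need not be optimal under swaps. Section 4.2 gives an argument that does without them.

## 2 Overview

### 2.1 The affinity propagation algorithm

Let $V$ be a set of $n\ge2$ points with dissimilarities $d(i,k)\ge0$, where $d(i,i)=0$, and prices $f_k>0$. The *preference* of $k$ is $-f_k$. For $S\subseteq V$ write $d(i,S)=\min_{k\in S}d(i,k)$, with $d(i,\emptyset)=\infty$, and

$$F(S)=\sum_{k\in S}f_k,\qquad C(S)=\sum_{i\in V}d(i,S),\qquad \mathrm{cost}(S)=F(S)+C(S).$$

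Let $\mathrm{OPT}$ be the minimum cost, and let $\mathrm{OPT}_k$ be the minimum of $C(S)$ over sets of size $k$. We call $d$ a *$p$-metric* if $d=\delta^p$ for a metric $\delta$ and some $p\ge1$. Repeated points are allowed.

Put $s(i,k)=-d(i,k)$ for $i\ne k$, $s(k,k)=-f_k$, and $z^+=\max\{z,0\}$. AP updates responsibilities and availabilities by

$$r(i,k)\leftarrow s(i,k)-\max_{k'\ne k}\,[a(i,k')+s(i,k')],$$

$$a(i,k)\leftarrow\min\Big\{0,\;r(k,k)+\sum_{i'\notin\{i,k\}}r(i',k)^+\Big\}\quad(i\ne k),\qquad a(k,k)\leftarrow\sum_{i\ne k}r(i,k)^+ .$$

A *run* starts from arbitrary finite messages and updates each one infinitely often. Each update replaces a message by $\lambda$ times its old value plus $1-\lambda$ times the right-hand side, for a fixed damping factor $\lambda\in[0,1)$.

We use the variables $w=r-s$ and $t=-a-s$, and define the *evidence* for $k$ as

$$e(k)=r(k,k)+\sum_{i\ne k}r(i,k)^+=w(k,k)-f_k+\sum_{i\ne k}\big(w(i,k)-d(i,k)\big)^+. \tag{1}$$

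The updates become

$$w(i,k)\leftarrow\min_{k'\ne k}t(i,k'),\qquad t(k,k)\leftarrow w(k,k)-e(k), \tag{2}$$

$$t(i,k)\leftarrow\max\big\{d(i,k),\;\max\{d(i,k),w(i,k)\}-e(k)\big\}\quad(i\neq k). \tag{3}$$

At a fixed point $e(k)=a(k,k)+r(k,k)$, and AP reports the points where this is positive. The fixed point is *tie-free* if no $e(k)$ is zero. Our upper bounds need less than convergence.

**Definition 1** (settled run). *A run settles on $S$ if there is $\gamma>0$ such that, from some time on, $e(k)\ge\gamma$ for all $k\in S$ and $e(k)\le-\gamma$ for all $k\notin S$.*

A run that converges to a tie-free fixed point settles on the exemplars of that fixed point.

The standard implementations end with a *medoid step*. Each point joins the cluster $P_j$ of a nearest exemplar $j$, with $j\in P_j$. Each $j$ is replaced by a point $c\in P_j$ minimizing $\sum_{i\in P_j}d(i,c)$, and the points are reassigned. With equal prices this step cannot increase the cost.

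### 2.2 Stable sets of exemplars

Write $S-k$ and $S+k$ for removal and insertion. The *gain* of $k$ relative to $S$ is

$$G(k)=C(S-k)-C(S+k)=\sum_{i\in V}\big(d(i,S-k)-d(i,k)\big)^+ .$$

**Definition 2** (stable set). *A non-empty set $S$ is stable if $G(k)\le f_k$ for all $k\notin S$ and $G(k)\ge f_k$ for all $k\in S$.*

Thus $S$ is stable when neither adding nor dropping one exemplar lowers its cost.

## 3 Characterizing the exemplars of affinity propagation

In this section we show that AP only settles on stable sets, and that every set that is stable with enough margin arises from a fixed point.

### 3.1 Settled runs are stable

We allow zero evidence inside $S$, for use in Section 4.3.

**Proposition 1.** *Suppose that, from some time on, a run has $e(k)\le-\gamma<0$ for all $k\notin S$ and $e(k)\ge0$ for all $k\in S$. Then $S\neq\emptyset$ and:*

1. *$G(k)\le f_k-\gamma$ for every $k\notin S$;*
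2. *$G(j)\ge f_j+\gamma$ for every $j\in S$ whose evidence is eventually at least $\gamma$.*

*In particular, a run can only settle on a stable set.*

*Proof.* Under damping, the lower and upper limits of a message lie between those of the right-hand side of its update. We use this throughout.

First, the messages are bounded. The right-hand side for $t(i,k)$ is non-negative when $i\ne k$ and at most $f_k$ when $i=k$. Hence $\liminf w(k,k)\ge0$, and $\limsup w(i,k)\le f_i$ for $i\ne k$. The right-hand side for $t(i,k)$, $i\ne k$, is at most $d(i,k)+(f_k-w(k,k))^+$. The one for $t(k,k)$ equals $f_k-\sum_{i\ne k}(w(i,k)-d(i,k))^+$. So $t$ is bounded, and therefore so is $w$.

Fix $i\notin S$ and let $u=\min_k\liminf t(i,k)$. By (2), $\liminf w(i,k)\ge u$ for every $k$. If $k\notin S$, then (2) and (3) give $\liminf t(i,k)\ge u+\gamma$. The minimum defining $u$ is therefore attained in $S$. So $S\ne\emptyset$, and $u\ge d(i,S)$ by (3). For $k\notin S$, equation (1) now gives

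$$-\gamma\ge\liminf e(k)\ge d(k,S)-f_k+\sum_{i\notin S+k}\big(d(i,S)-d(i,k)\big)^+=G(k)-f_k .$$

For part 2 we may assume $|S|\ge2$, since otherwise $G(j)=\infty$. Fix $i\in V$ and $k\in S-j$, and let $v_j$ and $v_k$ be the upper limits of $t(i,j)$ and $t(i,k)$. By (2), $\limsup w(i,k)\le v_j$ and $\limsup w(i,j)\le v_k$. Hence

$$v_k\le\max\{d(i,k),\,v_j\},\qquad v_j\le\max\{d(i,j),\,v_k-\gamma\},$$

also when $i\in\{j,k\}$. Since $v_k$ is finite, it follows that $v_k\le\max\{d(i,k),d(i,j)\}$. Minimizing over $k$ gives

$$\limsup w(i,j)\le\max\{d(i,S-j),\,d(i,j)\}.$$

Substituting in (1) yields $\gamma\le\limsup e(j)\le G(j)-f_j$. □

### 3.2 Stable sets with a margin are fixed points

**Proposition 2.** *Let $D=\max_{i,k}d(i,k)$ and $|S|\ge2$. Suppose that $G(k)>f_k+D$ for $k\in S$ and $G(k)<f_k-D$ for $k\notin S$. Then $S$ is the exemplar set of a tie-free fixed point.*

*Proof.* Let $g(k)=G(k)-f_k$. For $j\in S$ set $t(i,j)=d(i,j)$ when $i\ne j$, and $t(j,j)=d(j,S-j)-g(j)<0$. For $k\notin S$ and all $i$ set

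$$t(i,k)=\max\{d(i,k),d(i,S)\}-g(k)>D.$$

Define $w$ by (2). If $i\notin S$ or $i=k$, then $w(i,k)=d(i,S-k)$. Otherwise $w(i,k)<0=d(i,S-k)$. Equation (1) therefore gives $e(k)=g(k)$ for all $k$. Substitution shows that (2) and (3) reproduce $t$. For $j\in S$ this uses $\max\{d(i,j),w(i,j)\}\le D<e(j)$. □

## 4 Quality guarantees on affinity propagation

We now bound the quality of stable sets. By Proposition 1, each upper bound applies to every settled run. The lower bounds are fixed points supplied by Proposition 2.

### 4.1 Bounds on the objective

**Proposition 3.** *Let $S$ be non-empty.*

1. *If $G(o)\le f_o$ for all $o\notin S$, then $\sum_{i\in A}d(i,S)\le f_o+\sum_{i\in A}d(i,o)$ for all $o\in V$ and $A\subseteq V$. Consequently $C(S)\le\mathrm{cost}(O)$ for every $O$.*
2. *If $G(j)\ge f_j$ for all $j\in S$, then $\mathrm{cost}(S)\le\mathrm{cost}(K)$ for every non-empty $K\subseteq S$.*
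3. *If $d$ is a $p$-metric, then for every non-empty $O$ there is $K\subseteq S$ with $|K|\le|O|$ and*
$$C(K)^{1/p}\le 2\,C(O)^{1/p}+C(S)^{1/p}.$$
*If $d$ is squared Euclidean, $K$ can be chosen so that $C(K)\le C(O)+\big(\sqrt{C(O)}+\sqrt{C(S)}\big)^2$.*

*Proof.* Part 1 is trivial for $o\in S$ and follows from the definition of $G(o)$ otherwise. Summing over the clusters of $O$ gives the consequence.

For part 2, each $j\in S\setminus K$ satisfies $f_j\le G(j)\le\sum_{i\in P_j}(d(i,K)-d(i,S))$. Summing over these $j$ gives $F(S)-F(K)\le C(K)-C(S)$.

For part 3, let $x_i=\delta(i,S)$ and $y_i=\delta(i,O)$. Let $o(i)$ be a point of $O$ nearest to $i$, and let $\pi(o)$ be a point of $S$ nearest to $o$. The triangle inequality gives

$$\delta\big(o(i),S\big)\le x_i+y_i,\qquad \delta\big(i,\pi(o(i))\big)\le x_i+2y_i. \tag{4}$$

Take $K=\pi(O)$ and apply Minkowski's inequality.

In the squared Euclidean case, serve each cluster $A$ of $O$ by the point $j\in S$ nearest to its centroid $\mu$. Then

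$$\sum_{i\in A}\|i-j\|^2=\sum_{i\in A}\|i-\mu\|^2+|A|\,\|\mu-j\|^2,$$

and $\|\mu-j\|\le\|\mu-i\|+x_i$ for every $i\in A$. Over all clusters the first terms sum to at most $C(O)$, and Minkowski's inequality bounds the second terms. □

#### 4.1.1 Equal preferences

**Theorem 4.** *Let all prices be equal, and suppose that a run settles on $S$. Then $\mathrm{cost}(S)\le3^p\,\mathrm{OPT}$ if $d$ is a $p$-metric, and $\mathrm{cost}(S)\le5\,\mathrm{OPT}$ if $d$ is squared Euclidean. Tie-free fixed points come arbitrarily close to both bounds.*

*Proof.* Let $O$ be optimal and let $z=C(O)/\mathrm{OPT}\in[0,1]$. By Proposition 3, $C(S)\le\mathrm{OPT}$ and $\mathrm{cost}(S)\le F(O)+C(K)$. For a $p$-metric this gives

$$\frac{\mathrm{cost}(S)}{\mathrm{OPT}}\le 1-z+(1+2z^{1/p})^p .$$

The last term has derivative $2(2+z^{-1/p})^{p-1}\ge2$, so the right-hand side is largest at $z=1$, where it equals $3^p$. In the squared Euclidean case the ratio is at most $(1-z)+z+(1+\sqrt z)^2\le5$. Examples 1 and 2 prove tightness. □

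**Example 1.** *Take a hub, $m$ groups of $M$ points, and points $s_1,\dots,s_m$. Join each point of group $j$ to the hub and to $s_j$ by unit edges, and let $\delta$ be the path metric. Let $S=\{s_1,\dots,s_m\}$ and $f=(M-1)(3^p-1)$.*

*Here $D=4^p$, $G(s_j)=M(3^p-1)+4^p$, and every other gain is $2^p$. So Proposition 2 applies for large $M$. Any $m$ exemplars cost at least $mf+mM$, while the hub alone costs $f+mM+2^pm$. The ratio tends to $3^p$ as $m,M\to\infty$, even after the medoid step.*

**Example 2.** *In $\mathbb R^m$, take the origin, $M$ copies of each unit vector $u_j$, and the set $S=\{2u_1,\dots,2u_m\}$, with $f=4M-1$. Here $D=8$, $G(2u_j)=4M+8$, and every other gain is at most $M+3$. So Proposition 2 applies for large $M$. The cost of $S$ is at least $m(5M-1)$, and the origin alone costs $f+mM+4m$. The ratio tends to 5.*

Some geometric assumption is necessary. In Example 1, let $d$ be 0 on edges and 1 on all other pairs of distinct points, and take $f=M/2$. Proposition 2 still applies, and the ratio is at least $mM/(M+2m)$, which is unbounded.

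#### 4.1.2 Unequal and rescaled preferences

**Proposition 5.** *Let $d$ be a metric. The exact worst-case ratio of settled runs, and of tie-free fixed points, is:*

1. *$\max\{3,1+\rho\}$, if the prices are within a factor $\rho\ge1$ of each other;*
2. *$\max\{1+\mu,1+2/\mu\}$, if AP is run with the common price $\mu f$ and evaluated with the price $f$.*

*Proof.* Let $O$ be optimal. In case 1, Proposition 3 gives

$$\mathrm{cost}(S)\le\rho F(O)+2C(O)+C(S)\le(1+\rho)F(O)+3C(O).$$

In case 2 it gives $C(S)\le\mu F(O)+C(O)$ and $\mu F(S)\le\mu F(O)+2C(O)$. These imply the upper bounds.

Example 1 gives the lower bounds $3$ and $1+2/\mu$. Example 3 gives $1+\rho$ and, when taken with $\rho=1$, also $1+\mu$. □

**Example 3.** *On a line, put $M$ points at $0$ and $M$ points at $L=\rho+1$, all with price $\varphi=M+L+3$. Let $S$ consist of two further points at $-1$ and $L+1$, with price $\rho\varphi$. Then $D=L+2$, the gains in $S$ are $ML+D$, and all other gains are $M$. So Proposition 2 applies for large $M$. The set $S$ costs $2\rho\varphi+2M$, while exemplars at $0$ and $L$ cost $2\varphi+2$.*

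Thus preferences may vary by a factor 2 at no loss in the worst case. Moreover, multiplying a common preference by $\sqrt2$ improves the guarantee from 3 to $1+\sqrt2$, and no other multiplier does better. This is the scaling idea of [12].

### 4.2 Bounds for the number of clusters that is returned

Take $\rho=1$ in Example 3. Then $C(S)=2M$ while $\mathrm{OPT}_2\le2$, so the exemplars of a fixed point can be arbitrarily bad for their number. In that example the clusters are right and only their exemplars are wrong. We now show that, up to a constant factor, the clusters are always right.

**Theorem 6.** *Let all prices be equal and let $d$ be a $p$-metric. Suppose that a run settles on $S$, and let $k=|S|$. Then its clusters satisfy*

$$Q:=\sum_{j\in S}\ \min_{c\in P_j}\sum_{i\in P_j}d(i,c)\ \le\ c_p\,\mathrm{OPT}_k,\qquad c_p=(14p)^{2p}.$$

*Hence the $k$ exemplars $S'$ produced by the medoid step satisfy $C(S')\le c_p\,\mathrm{OPT}_k$. One may take $c_1=97$ and $c_2=81000$.*

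*Proof.* We use only that $S$ is stable. Let $O$ be a set of $k$ *centres* with $Y:=C(O)=\mathrm{OPT}_k$, and keep the notation $x_i,y_i,o(i),\pi$ of Proposition 3. Write $\|\cdot\|_A$ for the $\ell_p$ norm over $A\subseteq V$, and set

$$\eta=\frac1{2p},\qquad \Lambda=1+\frac2\eta=4p+1,\qquad R_o=\delta(o,S),\qquad R'_o=\delta(o,S-\pi(o)).$$

Call a centre $o$ *clear* if no other centre is mapped to $\pi(o)$ and $R'_o\ge(1+\eta)R_o$. Call a point $i$ *matched* if $o(i)$ is clear and $i\in P_{\pi(o(i))}$. Let $W$ be the set of unmatched points, let $X=\sum_{i\in W}x_i^p$, and let $b$ be the number of centres that are not clear.

The first three steps bound $X$. The last shows that the medoid step takes care of the matched points.

*Step 1: adding centres.* If $o$ is not clear, Proposition 3(1) gives $\sum_{o(i)=o}x_i^p\le f+\sum_{o(i)=o}y_i^p$.

If $i\in W$ and $o=o(i)$ is clear, then the exemplar of $i$ is not $\pi(o)$. Therefore

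$$(1+\eta)R_o\le R'_o\le y_i+x_i\le2y_i+R_o .$$

It follows that $x_i\le y_i+R_o\le\Lambda y_i$. Summing over both kinds of points,

$$X\le bf+\Lambda^pY. \tag{5}$$

*Step 2: dropping exemplars.* Let $m_j=|\pi^{-1}(j)|$. Let $J_0$ be the set of exemplars with $m_j=0$, and let $J_1$ be the set of those with $m_j=1$ whose centre is not clear. Because $|O|=|S|$,

$$\sum_{j:\,m_j\ge2}m_j\le2\sum_{j:\,m_j\ge2}(m_j-1)=2|J_0|.$$

Hence $b\le2|J_0|+|J_1|$.

Let $j\in J_0\cup J_1$ and $i\in P_j$, so that $i\in W$. If $\pi(o(i))\ne j$, then $\delta(i,S-j)\le x_i+2y_i$ by (4). Otherwise $j\in J_1$, and (4) gives

$$\delta(i,S-j)\le y_i+(1+\eta)R_{o(i)}\le(1+\eta)x_i+(2+\eta)y_i .$$

Stability gives $f\le G(j)=\sum_{i\in P_j}(\delta(i,S-j)^p-x_i^p)$. Add these inequalities, with weight 2 on $J_0$ and weight 1 on $J_1$. By convexity, $2((x+2y)^p-x^p)\le(x+4y)^p-x^p$. We obtain

$$bf\le\sum_{i\in W}\Big[\big((1+\eta)x_i+4y_i\big)^p-x_i^p\Big]\le\big((1+\eta)X^{1/p}+4Y^{1/p}\big)^p-X. \tag{6}$$

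*Step 3: eliminating the price.* Inequalities (5) and (6) give

$$2X\le\Lambda^pY+\big((1+\eta)X^{1/p}+4Y^{1/p}\big)^p. \tag{7}$$

If $X>(36p)^pY$, dividing (7) by $X$ gives $2\le5/36+\exp(11/18)<2$, which is impossible. So $X\le\tau^pY$ with $\tau=36p$. Solving (7) directly allows $\tau=18$ for $p=1$ and $\tau=30.3$ for $p=2$.

*Step 4: moving the exemplars.* Let $Q_j$ be the term of $Q$ for cluster $P_j$. Let $N_j$ be the set of its matched points and let $W_j=P_j\setminus N_j$. We claim that

$$Q_j^{1/p}\le\|\Lambda x+(\Lambda-1)y\|_{W_j}+3\|y\|_{N_j}. \tag{8}$$

If $N_j=\emptyset$, take $c=j$. Otherwise $j=\pi(o)$ for a clear centre $o$, and we write $R=R_o$. Each $i\in W_j$ has $o(i)\ne o$, and hence $\pi(o(i))\ne j$. Going from $o$ through $j$ and $i$ to $\pi(o(i))$ shows that

$$(1+\eta)R\le R'_o\le R+x_i+(x_i+2y_i).$$

So $x_i+R\le\Lambda x_i+(\Lambda-1)y_i$. It therefore suffices to prove $Q_j^{1/p}\le\|x+R\|_{W_j}+3\|y\|_{N_j}$.

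If $|W_j|\ge|N_j|$, take $c=j$. Each matched point is within $y_i+R$ of $j$, so

$$Q_j^{1/p}\le\Big(\sum_{i\in W_j}x_i^p+|N_j|R^p\Big)^{1/p}+\|y\|_{N_j}\le\|x+R\|_{W_j}+\|y\|_{N_j}.$$

If $|W_j|<|N_j|$, take $c\in N_j$ with the least $y_c$. Then $\delta(i,c)\le y_i+y_c$ on $N_j$, and $\delta(i,c)\le x_i+R+y_c$ on $W_j$. Also $|P_j|\,y_c^p\le2\|y\|_{N_j}^p$. Thus

$$Q_j^{1/p}\le\|x+R\|_{W_j}+(1+2^{1/p})\|y\|_{N_j}.$$

This proves (8). Minkowski's inequality over the clusters now gives

$$Q^{1/p}\le\Lambda X^{1/p}+(\Lambda+2)Y^{1/p}\le(\Lambda\tau+\Lambda+2)\,Y^{1/p}.$$

The last factor is at most $187p^2\le(14p)^2$. It equals $97$ for $p=1$ and $283.7$ for $p=2$. □

**Corollary 7.** *For squared Euclidean dissimilarities and equal prices, a settled run followed by the medoid step is within a factor $2c_2$ of the optimal $k$-means cost with unrestricted centres, where $k$ is the number of exemplars.*

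*Proof.* Using a uniformly random member of a cluster in place of its centroid doubles the cost in expectation. So $\mathrm{OPT}_k$ is at most twice the optimal $k$-means cost. □

We have not optimized these constants, but they cannot be made small.

**Proposition 8.** *For data on a line and equal prices, a tie-free fixed point with $k=2$ can have $C(S')>1000\,\mathrm{OPT}_2$ after the medoid step when $p=2$. For every $p\ge2$, the ratio can approach $(p^2/2)^p$ or more.*

*Proof.* Let $S$ consist of single points at $-R$ and $R'$, where $0<R<R'$. Put $n_1M$, $n_2M$ and $n_3M$ points, rounded to integers, at $0$, $y$ and $R'+L$, where $(R'-R)/2<y<R'$. Let $x=R'-y$ and $f=\varphi M$. Proposition 2 applies for large $M$ if

$$\max\big\{n_1R^p+n_2(x^p-y^p)^+,\ \ n_1(R^p-y^p)^++n_2x^p,\ \ n_3L^p\big\}<\varphi,$$

$$\varphi<\min\big\{n_1(R'^p-R^p),\ \ n_3((L+R+R')^p-L^p)\big\}.$$

Suppose also that $n_2x^p+n_3L^p<\min\{n_2,n_3\}(x+L)^p$. Then the medoid step returns $\{0,R'\}$, whose error is at least $n_3L^pM-O(1)$. The exemplars $\{0,R'+L\}$ have error at most $n_2y^pM+O(1)$. The limiting ratio is therefore at least $n_3L^p/(n_2y^p)$.

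For $p=2$ all the conditions hold with

$$(R,R',y,L)=(1000,1426,214,5850),\quad(n_1,n_2,n_3)=(232,5,7),\quad\varphi=2.397\cdot10^8,$$

and the limiting ratio exceeds 1046. For any $p\ge2$ they hold with $(R,R',y,L)=(1,1+2/p,2/p,p)$, $(n_1,n_2,n_3)=(1,p^{-p},p^{-p})$ and $\varphi=3/2$. □

So the best constant in Theorem 6 is $p^{2p}2^{O(p)}$, and the factor $p^{2p}$ cannot be removed.

### 4.3 Bounds for fixed points with ties

Ties cannot be broken arbitrarily. For $n$ identical points with price $f$, the messages $t=w=f/n$ form a fixed point with all evidences zero. Accepting every tied point then costs $n$ times the optimum, and rejecting them all leaves no exemplar. Nevertheless, the untied decisions of any fixed point can be completed to a good solution.

**Proposition 9.** *Let all prices be equal. At an arbitrary fixed point, let $S^+=\{k:e(k)>0\}$ and $S=\{k:e(k)\ge0\}$.*

1. *If $d$ is a $p$-metric or squared Euclidean, some $K$ with $S^+\subseteq K\subseteq S$ satisfies the corresponding bound of Theorem 4.*
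2. *If $d$ is a metric, every non-empty $K$ with $S^+\subseteq K\subseteq S$ that cannot be improved by adding or dropping one tied point has $\mathrm{cost}(K)\le5\,\mathrm{OPT}$.*

*Proof.* Apply Proposition 1 to the constant run, and let $O$ be optimal. By Proposition 3(1), $C(S)\le\mathrm{OPT}$. The computation in Theorem 4 then shows that the set $K_0\subseteq S$ from Proposition 3(3) satisfies the required bound. Every $j\in S^+$ has gain above $f$ relative to $S$, and hence relative to any subset of $S$. So $K_0\cup S^+$ costs no more than $K_0$, which proves part 1.

In part 2, the same observation shows that no drop improves $K$. No addition from $S$ improves it either. The proof of Proposition 3(1), applied to the centres in $K_0$, gives

$$C(K)\le\mathrm{cost}(K_0)\le2F(O)+3C(O).$$

Parts 2 and 3 of Proposition 3 now give $\mathrm{cost}(K)\le F(O)+2C(O)+C(K)\le3F(O)+5C(O)$. □

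## 5 Conclusions

With a common preference, affinity propagation has constant worst-case guarantees whenever it settles on metric or squared Euclidean data. For its own objective the exact ratios are 3 and 5. For the clustering error with the returned number of exemplars, a constant ratio holds after the medoid step and fails before it.

We do not prove that AP settles, and the usual rule of stopping after a fixed number of unchanged decisions does not imply that it has. The upper bounds of Sections 4.1 and 4.2 use only stability, however, and stability can be checked in $O(n^2)$ time for the output of any run. Our lower bounds concern fixed points, and we do not know whether the worst ones are reached from zero initial messages. The exact constant in Theorem 6 also remains open.
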